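# Interactive Search with Many Agents Who Watch Few Others

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a team of $k$ players who search for a target vertex using truthful private feedback, where each player sees only the queries of the players it watches. This extends the two-player game of Gao and Reyzin [1], and we ask how far more players can improve its cooperative speedup. When it is fixed in advance who watches whom, we determine the worst-case number of rounds on $n$-vertex trees exactly. If each player watches one other, more than $\log_3(n/k)$ rounds are needed, and on no tree is a deterministic team more than $3.42$ times as fast as one player, up to an additive $O(\log k)$. When each player instead chooses during play which one player to watch, the optimum becomes $(1+o(1))\log n\,\log\log k/\log k$ as $k$ and $\log_k n$ grow, both on trees and on graphs with unique shortest paths.**

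## I. Introduction

We consider several players who cooperate to find a target vertex in a graph. A query at a vertex returns either the news that it is the target or the first edge of a shortest path to the target. Emamjomeh-Zadeh, Kempe and Singhal [2] showed that a lone player identifies the target with $\log_2 n$ queries. Gao and Reyzin [1] added a second player. Their players receive feedback privately but see each other's queries, and they gave a cooperative strategy whose progress in one step exceeds that of binary search.

We ask for the limit of this improvement over the whole search, with any number of players. A player in [1] watches exactly one other player, and we are most interested in large teams that keep this restriction. The answer depends on whether the watched player is fixed in advance. If so, the long-run speedup is bounded independently of the team size, and we compute the optimum exactly for every schedule of observations. If not, the speedup is unbounded, but it falls short of unrestricted communication by a factor of $\log\log k$.

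The closest earlier work is on parallel search in a sorted table. Snir [3] proved that $k$ processors need $\Omega(\log n-\log k)$ steps without concurrent access to memory, whereas $O(\log n/\log k)$ steps suffice with concurrent reads. Our bounds on paths count intervals in the same spirit, and his first bound anticipates the order of magnitude of ours for sparse schedules. Choosing whom to watch resembles the owner-write machines of Dymond and Ruzzo [4]. With unlimited processors, their running time is logarithmic in decision tree depth (see Nisan [5]). We borrow both ideas behind that fact: pointer jumping on a decision tree, and the doubling of query depth in each step. The new issue here is that $k$ is much smaller than $n$.

Watching a query reveals old feedback, so our game is also related to binary search with delayed answers [6], [7], where Fibonacci-type recurrences arise. Our main tool extends the vertex rankings that describe one-player search on trees [8], [9] to partially ordered ranks. Huang, Strack and Tamuz [10] bound the speed of learning from neighbors' actions by a constant. Their bound concerns equilibria with exogenous signals, while ours hold for fully cooperative players who choose their queries.

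### A. Results summary

Table I gives the optimal worst-case number of rounds on $n$-vertex trees. Every lower bound in it already holds on a path. The first row is exact, and $P_T$ is the order that records which feedback can influence which query. The other rows give leading terms as $n\to\infty$.

TABLE I: Optimal number of rounds for $k$ players.

| each player watches | rounds | where |
|---|---|---|
| according to any schedule | least $T$ such that $P_T$ has at least $n$ nonempty chains | Thms. 1, 3 |
| its neighbors in a fixed network with distances $d(i,j)$ | $\log_\lambda n$, where $\lambda-1$ is the spectral radius of $(\lambda^{-d(i,j)})_{i,j}$ | Thm. 5 |
| all other players | $\log_{1+\sqrt k}n$ | Cor. 1 |
| one fixed player (best network, $k\to\infty$) | $\log_{(3+\sqrt5)/2}n$ | Cor. 1 |
| one player per round (best schedule, $k\to\infty$) | $\log_3 n$ | Cor. 1 |
| one player chosen during play ($k\to\infty$) | $\log n\cdot\log\log k/\log k$ | Thms. 2, 4 |

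The last row holds on all graphs with unique shortest paths. For large $k$ it extends to any number of watched players, with the coefficient of $\log_k n$ determined up to an additive constant.

Section V compares a deterministic team with one player on the same tree. When each player watches one other, the long-run speedup on every tree is at most $3.42$ under a schedule, and at most $(1+o(1))\log k/\log\log k$ with choice. When nobody watches, the best long-run speedup is exactly $2$ for every $k\ge2$.

## II. Model of the game

The players know a connected undirected graph $G=(V,E)$ with $n$ vertices, positive edge lengths and unique shortest paths. The target $t\in V$ is unknown. The **feedback** to a query $q$ is "found" if $q=t$, and otherwise the first edge of the shortest path from $q$ to $t$.

In each round, every player picks a vertex to query and a set of other players to **watch**. These choices are simultaneous. Each player then receives its own feedback and sees the vertices just queried by the players it watches. It does not learn who watches it. A player's **view** is everything it has received so far, and its choices depend only on its view. The team finds the target when some player queries it.

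Observation is **scheduled** if the set $W(i,r)$ watched by player $i$ in round $r$ is given in advance. A **fixed network** is a schedule that does not depend on $r$. Observation is **chosen** if each player may watch any $\Delta$ or fewer players, depending on its view. The information structure of [1] is the fixed network in which two players watch each other.

The players agree on a strategy beforehand, including their first queries. Randomized strategies may use shared coins. For the analysis, we let play continue after the target is found, and we extend strategies arbitrarily to views that cannot occur. Logarithms are to base 2 unless indicated otherwise.

## III. Lower bounds on a path

### A. Scheduled observation

*1) Ordering the queries:* A **slot** is a pair $p=(i,r)$ of a player and a round. We define the set $P_{<p}$ of slots below $p$ by $P_{<(i,1)}=\emptyset$ and

$$P_{<(i,r+1)}=\{(i,r)\}\cup P_{<(i,r)}\cup\bigcup_{j\in W(i,r)}P_{<(j,r)}. \tag{1}$$

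By induction on $r$, this is a partial order, and under a deterministic strategy the query at $p$ is determined by the feedback at the slots below $p$. Let $P_T$ be the order on the slots of the first $T$ rounds.

For a finite partial order $P$ and $z>0$, let $c_z(P)=\sum_S z^{|S|}$, summed over all chains $S$ including the empty one. Write $c=c_1$ and

$$N(T)=c(P_T)-1.$$

The number $f(p)$ of chains with largest element $p$ satisfies

$$f(p)=1+\sum_{p'<p}f(p'),\qquad N(T)=\sum_{p\in P_T}f(p). \tag{2}$$

Suppose each player watches at most $\Delta$ others per round. Classifying chains by their largest element in (1) gives $c_z(P_{<(i,r)})\le(1+z+\Delta)^{r-1}$ by induction. Hence

$$c_z(P_T)=1+z\sum_{p\in P_T}c_z(P_{<p})\le k(1+z+\Delta)^T. \tag{3}$$

*2) Rankings:* A **$P$-ranking** of a tree is a family of vertex sets $(F_p)_{p\in P}$ with the following property: the interior of the path between any two distinct vertices of $F_p$ meets $F_{p'}$ for some $p'<p$. The sets may overlap, and they need not cover the tree.

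Fix a deterministic strategy on a tree. Let $F_p$ consist of the vertices $v$ such that, when the target is $v$, slot $p$ queries $v$ and no slot below $p$ does. The union of these sets over $P_T$ is the set of targets found within $T$ rounds.

**Lemma 1.** *If targets $u$ and $v$ produce different queries or different feedback at slot $p$, then the path from $u$ to $v$ meets $F_{p'}$ for some $p'\le p$. Moreover, $(F_p)$ is a $P_T$-ranking.*

*Proof.* Take a minimal slot $p_0\le p$ at which the two runs differ. They agree at all slots below $p_0$. So $p_0$ queries the same vertex $w$ in both runs and receives different feedback, which places $w$ on the path from $u$ to $v$.

The targets that give a particular feedback to a particular query form a subtree. By induction along the order, every slot below $p_0$ therefore behaves under target $w$ as it does under $u$ and $v$. Thus $p_0$ queries $w$ when the target is $w$, and $w\in F_{p'}$ for some $p'\le p_0$.

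Now let $u,v\in F_p$ be distinct. Slot $p$ makes different queries under these targets, so some slot below $p$ receives different feedback. By the first part, the path from $u$ to $v$ meets some $F_{p'}$ with $p'<p$. By the definition of $F_p$, neither $u$ nor $v$ belongs to $F_{p'}$. $\square$

*3) Counting the targets found:*

**Theorem 1.** *Under any schedule, a deterministic strategy on a path finds at most $N(T)$ targets within $T$ rounds. A randomized strategy finds a uniformly random target within $T$ rounds with probability at most $N(T)/n$.*

*Proof.* Between any two consecutive vertices of $F_p$ lies a vertex of some $F_{p'}$ with $p'<p$. Hence $|F_p|\le1+\sum_{p'<p}|F_{p'}|$. By (2) and induction, $|F_p|\le f(p)$, and we sum over $p$. For a randomized strategy, condition on the coins. $\square$

This also bounds the mutual cost of [1], which is the squared distance from a uniform target $t\in[0,1]$ to the closest query. The two proofs apply unchanged to the segment, so $F=\bigcup_{p\in P_T}F_p$ has at most $N(T)$ points. If a slot queries $x$ under target $t$, Lemma 1 applied to the targets $t$ and $x$ gives $|x-t|\ge\operatorname{dist}(t,F)$. The targets closest to a given point of $F$ form an interval, and an interval of length $\ell$ contributes at least $\ell^3/12$ to $\mathbb E[\operatorname{dist}(t,F)^2]$. By convexity, the expected cost in round $T$ is at least $1/(12N(T)^2)$.

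### B. Chosen observation

For $1\le\Delta<k$, define

$$L=\max\Big\{4,\ \frac{\log k}{\log(\Delta+1)}\Big\},\qquad g=\log L-\log\log L\ \ge1. \tag{4}$$

For $\Delta=1$ and $k\ge16$, this is $g=\log\log k-\log\log\log k$.

**Theorem 2.** *Suppose each player chooses at most $\Delta$ players to watch per round. If a possibly randomized strategy finds a uniformly random target on a path with $n\ge2$ vertices within $T$ rounds with probability at least $1/2$, then*

$$T\ge(g-2)\log_k n-2g.$$

*Proof.* We may assume that $g>2$, so $L=\log k/\log(\Delta+1)$. By fixing the coins, we may assume that the strategy is deterministic and finds at least $n/2$ targets. We also strengthen observation: watching a player reveals that player's entire view at the start of the round. Call the resulting views *full*.

Number the vertices $1,\dots,n$, and run the strategy on the fictitious targets $\frac12,\frac32,\dots,n+\frac12$, which always give the feedback "left" or "right". After each round, a player partitions these targets into classes with equal full views.

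The classes are intervals. Indeed, on one old class the player's query and watched set are constant. A new class is the intersection of this old class, one side of the query, and one old class of each watched player.

Let $C_r$ be the number of classes in the common refinement of the $k$ partitions after round $r$, so $C_0=1$. The runs on $v$ and $v\pm\frac12$ coincide until someone queries $v$, and that query separates $v-\frac12$ from $v+\frac12$. Hence at most $C_T-1$ vertices are found.

Fix a class $I$ of the common refinement after round $s$. Let $b_j$ be the largest number of classes that one player has inside $I$ after round $s+j$, so $b_0=1$. In the next round, each of these classes is cut at most once by the player's own query, and at most $b_j-1$ times by each watched player. Therefore

$$b_{j+1}\le b_j\big(2+\Delta(b_j-1)\big)\le(\Delta+1)b_j^2,$$

which gives $b_j\le(\Delta+1)^{2^j-1}$. Since the classes are intervals, their common refinement has at most $kb_j$ classes inside $I$. Thus

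$$C_{s+j}\le k(\Delta+1)^{2^j}C_s .$$

Take $j=\lfloor g\rfloor$. Then $2^j\le L/\log L$, so $C_{s+j}\le k^{1+1/\log L}C_s$. It follows that $n/2\le k^{(1+1/\log L)(T/j+1)}$. Using $j\le\log L$, we get

$$T\ge\frac{j}{1+1/\log L}\log_k\frac n2-j\ \ge\ (g-2)\log_k\frac n2-g,$$

which implies the claim. $\square$

## IV. Matching strategies on trees

### A. Scheduled observation

*1) No tree is harder than a path:*

**Lemma 2.** *For every finite partial order $P$, every tree with $n\le c(P)-1$ vertices has a $P$-ranking that covers all its vertices.*

*Proof.* We use induction on $|P|$. If $P$ is empty, so is the tree. Otherwise let $p$ be a minimal element, let $P_{>p}$ be the set of elements above it, and put $a=c(P\setminus\{p\})$ and $b=c(P_{>p})$. Then $c(P)=a+b$ and $a\ge b\ge1$.

If $n\le a-1$, we rank the tree with $P\setminus\{p\}$. Otherwise $n\ge b$. Root the tree, and let $v$ be a deepest vertex whose subtree has at least $b$ vertices. Set $F_p=\{v\}$.

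The subtree of each child of $v$ has at most $b-1$ vertices, and we rank it with $P_{>p}$. The part outside the subtree of $v$ has at most $n-b\le a-1$ vertices, and we rank it with $P\setminus\{p\}$. If two vertices of equal rank lie in different parts, then one of them lies below $v$. Their rank is therefore above $p$, and the path between them passes through $v$. $\square$

*2) Cooperative strategy:* Take a $P_T$-ranking that covers the tree. Let $U_p=\bigcup_{p'<p}F_{p'}$, and let $K_p$ be the component of $G-U_p$ containing the target. By the ranking property, $K_p$ contains at most one vertex of $F_p$.

> Strategy at slot $p$: query the vertex of $F_p$ in $K_p$ if there is one, and otherwise query any vertex of $K_p$.

**Theorem 3.** *Under any schedule, the players can carry out this strategy, and it finds the target within $T$ rounds. Consequently, all $n$-vertex trees can be searched in $T$ rounds if and only if $n\le N(T)$.*

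*Proof.* Let $r^*$ be the first round that has a slot $p$ with $t\in F_p$. The components $K_p$ are defined for all slots up to round $r^*$. We show by induction that player $i$ knows $K_{(i,r)}$ at the start of each round $r\le r^*$. For $r=1$ it is the whole tree.

In a tree, the component of $t$ after deleting a union of sets is the intersection of its components after deleting each set. So by (1), $K_{(i,r+1)}$ is the intersection of the following:

- the component of $t$ in $K_{(i,r)}-F_{(i,r)}$;
- the sets $K_{(j,r)}$ for $j\in W(i,r)$.

The first is either $K_{(i,r)}$ itself or is determined by the player's own feedback. Each $K_{(j,r)}$ is the component of $G-U_{(j,r)}$ that contains the observed query of $j$. This completes the induction, and $t$ is queried in round $r^*$ at the latest.

The last assertion follows from Lemma 2 and Theorem 1. $\square$

### B. Chosen observation

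The next strategy works on every graph with unique shortest paths. One player, the leader, follows an ordinary binary search but takes many of its steps per round. The others prepare these steps in advance for all cases that are still possible.

*1) The median tree:* For $X\subseteq V$, let $q(X)$ be a vertex minimizing the sum of distances to $X$. Each edge at $q(X)$ begins a shortest path to at most $|X|/2$ vertices of $X$ [2, proof of Theorem 3].

We build a rooted tree whose **nodes** are vertex sets. The root is $V$, and singletons are leaves. The children of any other node $X$ are the classes into which the feedback at $q(X)$ partitions $X$. Each child has size at most $|X|/2$.

Nodes whose sizes lie in the same range $(2^us,2^{u+1}s]$ are disjoint. Summing over $u\ge0$ gives

$$\#\{\text{nodes }Y\subseteq X:\ |Y|>s\}\le2|X|/s. \tag{5}$$

*2) Layers:* With $g$ as in (4) and $k$ large, set

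$$h=\lceil g\rceil+7,\quad m=\Big\lfloor\frac{\log k}{h}\Big\rfloor-1,\quad \mu=2^m,\quad \ell=\max\{1,\lfloor\log\Delta\rfloor-1\}.$$

Let $R=\lceil\log_\mu n\rceil$ and $s_r=\mu^{R-r}$. Let $B_r$ be the largest node that contains $t$ and has size at most $s_r$. Thus $B_r=V$ for $r\le0$, and $B_R=\{t\}$. For $0\le r<R$, **layer $r$** consists of the nodes $X$ with $s_{r+1}<|X|\le s_r$.

*3) Cooperative strategy:* A player **announces** a node by querying any vertex in it. In round $r+h$ the leader announces $B_r$, for $1-h\le r\le R$. Given $r$, any vertex of $B_r$ determines $B_r$.

There are also $h$ crews of $2\mu^h$ players each. Crew $r\bmod h$ handles layer $r$ in the $h$ rounds $r+1,\dots,r+h$, as follows.

1. *One round.* The crew watches the leader and learns $B_{r+1-h}$. By a fixed rule, it assigns one member to each node of layer $r$ inside this set. We call the member assigned to $X$ "player $X$".
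2. *One round.* Player $X$ queries $q(X)$. It lets $\pi(X)$ be the child of $X$ that matches the feedback, or any child if none does.
3. *One round.* Player $X$ announces $\pi(X)$ and watches all crew members $Y\subsetneq X$ with $|Y|>|X|/2^\ell$. It learns $\sigma(X)$, defined as the first node of $X,\pi(X),\pi^2(X),\dots$ with size at most $\max\{|X|/2^\ell,s_{r+1}\}$. For nodes $Y$ of size at most $s_{r+1}$, put $\sigma(Y)=Y$.
4. *$h-4$ rounds.* For $u=0,\dots,h-5$, player $X$ announces the iterate $Y=\sigma^{2^u}(X)$, and watches player $Y$ if $Y$ is in the layer. It learns $\sigma^{2^{u+1}}(X)$.
5. *One round.* Player $X$ announces $\sigma^{2^{h-4}}(X)$. If $B_r$ is in the layer, the leader watches player $B_r$ and takes the announced node as $B_{r+1}$. Otherwise $B_{r+1}=B_r$.

**Theorem 4.** *There is an absolute constant $k_0$ such that the following holds for $k\ge k_0$ and $1\le\Delta<k$. On every graph with unique shortest paths, this strategy uses at most $k$ players, each watching at most $\Delta$ others per round, and finds the target within $(g+9)(\log_kn+1)$ rounds.*

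*Proof.* Since $h=O(\log\log k)$, we can choose $k_0$ so that $\log k\ge2h(h+1)$. Then $m\ge\log k/(h+1)$.

*Resources.* We have $|B_{r+1-h}|\le\mu^hs_{r+1}$, so by (5) a crew is large enough for step 1. The number of players used is $1+2h\mu^h\le(2\mu)^h\le k$. In step 3, nobody is watched if $\ell=1$. Otherwise, by (5), each player watches at most $2^{\ell+1}\le\Delta$ others. In all other steps a player watches at most one.

*Announcements can be decoded.* A vertex of $X$ determines the child that contains it, which covers step 3. Suppose next that player $X$ announces $\sigma^a(X)$ by querying $v$. The nodes from $X$ down to $\sigma^a(X)$ are an initial part of the chain of nodes inside $X$ that contain $v$. The stopping rule defining $\sigma$ uses only the sizes along this chain. So $X$, $a$ and $v$ determine $\sigma^a(X)$.

*Step 4 crosses the layer.* Each application of $\sigma$ either leaves the layer or divides the size by at least $2^\ell$. We have $\ell\ge\frac13\log(\Delta+1)\ge\log k/(3L)$, as well as $2^{h-4}\ge8L/\log L$ and $h\ge\frac12\log L$. Hence

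$$\ell\,2^{h-4}\ge\frac{8\log k}{3\log L}\ge\frac{\log k}{h}\ge m.$$

Therefore $\sigma^{2^{h-4}}(X)$ is the first node of $X,\pi(X),\dots$ with size at most $s_{r+1}$.

*The leader is correct.* If $t\in X$, then $t\in\pi(X)$. So player $B_r$ announces $B_{r+1}$ in step 5. By induction, the leader knows $B_r$ at the start of round $r+h$. It queries $t$ in round

$$R+h\le\frac{\log n}{m}+1+h\le(h+1)(\log_kn+1),$$

and $h+1\le g+9$. $\square$

By Theorems 2 and 4, for large $k$ the coefficient of $\log_kn$ in the optimal number of rounds lies between $g-2$ and $g+9$. As $k$ grows, it stays bounded if and only if $\Delta=k^{\Omega(1)}$.

### C. Comparison of networks and schedules

For a fixed network, let $d(i,j)$ be the distance from $i$ to $j$ in the digraph with an arc from each player to each player it watches. Let $A(x)$ be the $k\times k$ matrix with entries $x^{-d(i,j)}$, read as $0$ when $d(i,j)=\infty$. Write $\rho$ for the spectral radius.

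**Theorem 5.** *For every fixed network there is a unique $\lambda\ge2$ with $\rho(A(\lambda))=\lambda-1$, and $N(T)^{1/T}\to\lambda$. If the network is strongly connected, then $N(T)=\Theta(\lambda^T)$, with constants depending on the network.*

*Proof.* For $x\ge2$, the function $\rho(A(x))$ is continuous and nonincreasing, and lies in $[1,k]$. This gives existence and uniqueness.

By (1), $(j,s)<(i,r)$ exactly when $s\le r-1-d(i,j)$. Subtracting consecutive instances of (2) gives, for $r>k$,

$$f(i,r)=f(i,r-1)+\sum_{j:\,d(i,j)<\infty}f\big(j,r-1-d(i,j)\big). \tag{6}$$

By the Perron–Frobenius theorem there is a nonzero vector $u\ge0$ with $A(\lambda)u=(\lambda-1)u$. Then $u_i\lambda^r$ also satisfies (6). For small $\varepsilon>0$, the inequality $f(i,r)\ge\varepsilon u_i\lambda^r$ holds for $r\le k$, and hence for all $r$. If the network is strongly connected, then $u>0$, and the same comparison gives an upper bound.

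In general, let $x>\lambda$. Since $\rho(A(x))<x-1$, the vector $w=\sum_{a\ge0}(A(x)/(x-1))^a\mathbf 1$ is finite and positive, and $A(x)w\le(x-1)w$. Induction with (6) gives $f(i,r)=O(w_ix^r)$. $\square$

**Corollary 1.** *Let $\Delta\ge1$.*

*(a) If everybody watches everybody, then $\lambda=1+\sqrt k$.*

*(b) Over fixed networks of all sizes in which each player watches at most $\Delta$ others, the supremum of $\lambda$ is $\lambda_\Delta=\frac12\big(\Delta+2+\sqrt{\Delta^2+4}\big)$.*

*(c) Every schedule in which each player watches at most $\Delta$ others per round has $N(T)<k(\Delta+2)^T$. For each $0<x<\Delta+2$, some such schedule on a finite team has $N(T)=\Omega(x^T)$.*

*Proof.* The spectral radius of a nonnegative matrix lies between its smallest and largest row sums.

(a) All row sums of $A(\lambda)$ equal $1+(k-1)/\lambda$, and this equals $\lambda-1$ at $\lambda=1+\sqrt k$.

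(b) For $x>\Delta$, each row sum of $A(x)$ is less than $\sum_{d\ge0}(\Delta/x)^d=x/(x-\Delta)$. This equals $x-1$ at $x=\lambda_\Delta$, so $\lambda<\lambda_\Delta$.

Conversely, free groups are residually finite, so the free group on $\Delta$ generators has a finite quotient in which all elements of length at most $D$ remain distinct. In its Cayley digraph, each player has $\Delta^d$ players at distance $d$ for every $d\le D$. If $\Delta<x<\lambda_\Delta$ and $D$ is large, all row sums exceed $x-1$, and so $\lambda>x$.

(c) The upper bound is (3) with $z=1$. For the construction, index the players by $\{0,\dots,\Delta\}^D$. In round $r$, each player watches those that differ from it only in coordinate $r\bmod D$. For $d\le D$, exactly $(\Delta+1)^d$ slots of round $r-1-d$ lie below $(i,r)$. By symmetry $f$ depends only on the round, and for $r>D+1$,

$$f(r)\ge\sum_{d=0}^D(\Delta+1)^df(r-1-d).$$

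If $\Delta+1<x<\Delta+2$ and $D$ is large, then $\sum_{d\le D}(\Delta+1)^dx^{-d-1}\ge1$. Hence $f(r)=\Omega(x^r)$. $\square$

## V. The speedup on a given tree

Worst-case bounds leave open whether a team gains much more on some special tree. Let $T_1(G)$ be the least number of rounds in which one deterministic player finds every target in $G$.

### A. Simulating the team with one player

**Lemma 3.** *Let $(F_p)$ be a $P$-ranking of a tree, let $z>0$, and put $\gamma=(2+2z)/(2+z)$. With at most $\log_\gamma c_z(P)$ queries, one player can either find the target or identify a subtree that contains the target and meets no $F_p$.*

*Proof.* The player keeps a subtree $K$ containing $t$, initially the whole tree. Let $Q=\{p:F_p\cap K\ne\emptyset\}$. The player stops when $Q$ is empty.

By the ranking property, each minimal element $p$ of $Q$ has exactly one vertex $v_p\in F_p\cap K$. Place on $v_p$ the weight $\sum_S z^{|S|}$, summed over the chains $S$ of $Q$ that contain $p$. Let $M$ be the total weight placed.

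A chain contains at most one minimal element of $Q$. A chain that contains none can be extended by one, and distinct chains have distinct extensions. Hence $M\ge z(c_z(Q)-M)$, that is, $M\ge\frac z{1+z}c_z(Q)$.

The player queries a weighted centroid of $K$, which is a vertex whose removal leaves components of weight at most $M/2$. Unless the target is found, $K$ is replaced by the component indicated by the feedback. Minimal elements of total weight at least $M/2$ then leave $Q$, along with all chains that contain them. So $c_z(Q)$ is multiplied by at most $1-\frac z{2+2z}=1/\gamma$.

Before each query, $c_z(Q)\ge1+z\ge\gamma$. The bound follows. $\square$

**Theorem 6.** *Suppose that a deterministic strategy for $k\ge2$ players finds every target in a tree $G$ within $T$ rounds.*

*(a) If observation is scheduled and each player watches at most $\Delta$ others per round, then $T_1(G)\le T\log_{3/2}(\Delta+3)+\log_{3/2}k$.*

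*(b) If nobody watches, then $T_1(G)\le2\big(\sqrt T+\sqrt{\ln k}\big)^2$.*

*(c) If each player watches one chosen player per round, then $T_1(G)\le(1+o(1))\big(1+\frac{T}{\log\log k}\big)\log k$, where the $o(1)$ term depends only on $k$.*

*Proof.* In (a) and (b), the ranking of Lemma 1 covers $G$. Lemma 3 and (3) give

$$T_1(G)\le\log_\gamma\big(k(1+z+\Delta)^T\big).$$

For (a), take $z=2$. For (b), use $\ln\gamma\ge z/(2+2z)$ and $\ln(1+z)\le z$, and take $z=\sqrt{\ln k/T}$.

For (c), one player simulates the team $j$ rounds at a time, using full views as in the proof of Theorem 2. Suppose it knows all full views after round $s$. Then any one full view after round $s+u$ can be computed with at most $2^u-1$ queries. To do so, compute the same player's previous view, make the query it prescribes, and compute the previous view of the player it watches.

Regard these $k$ procedures, for $u=j$, as $k$ players who watch nobody and play $2^j$ rounds. Apply Lemma 3 to their ranking. After at most $\log_\gamma(k(1+z)^{2^j})$ queries, the simulator has either found $t$ or knows a subtree that contains $t$ and meets no $F_p$.

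In the second case, no procedure queries $t$, so the team does not find $t$ in these $j$ rounds. By Lemma 1, all targets in the subtree give the procedures the same feedback, so the simulator knows all full views after round $s+j$. Since the team finds $t$ by round $T$,

$$T_1(G)\le\lceil T/j\rceil\,\frac{\log k+2^j\log(1+z)}{\log\gamma}.$$

Take $z=\log\log k$ and $j=\lfloor\log(\log k/\log\log k)\rfloor$. $\square$

For $\Delta=1$, the factor in (a) is $\log_{3/2}4<3.42$.

### B. A tree on which two players are twice as fast

On a path, two players who watch nobody save at most one round. On other trees they attain the factor $2$ of Theorem 6(b).

**Theorem 7.** *For every $T\ge1$ there is a tree $G$ with $T_1(G)\ge2T$ that two players who watch nobody can search in $T$ rounds.*

*Proof.* Here $P_T$ consists of two unrelated chains, which we write as $x_T<\dots<x_1$ and $y_T<\dots<y_1$. We build trees $G_{a,b}$ ranked by $x_a,\dots,x_1$ and $y_b,\dots,y_1$, with one rank per vertex. The rank $x_a$ will occur exactly once if $a\ge1$, and $y_b$ exactly once if $b\ge1$.

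Let $G_{a,0}$ be the path with $2^a-1$ vertices, ranked as in binary search, and define $G_{0,b}$ likewise. For $a,b\ge1$, take disjoint copies of $G_{a,b-1}$ and $G_{a-1,b}$. Join the vertex of rank $x_a$ in the first to the vertex of rank $y_b$ in the second.

A rank that occurs in both halves is above $x_a$ or above $y_b$, and every path between the halves passes through both joined vertices. So we have a ranking, and by Theorem 3 the two players search $G_{T,T}$ in $T$ rounds.

A query outside a subtree gives the same feedback for all targets in that subtree. Since a lone player's first query lies outside one of the halves,

$$T_1(G_{a,b})\ge1+\min\{T_1(G_{a,b-1}),T_1(G_{a-1,b})\}.$$

Together with $T_1(G_{a,0})=a$ and $T_1(G_{0,b})=b$, this gives $T_1(G_{a,b})\ge a+b$. $\square$

## VI. Future directions

### A. Schedules on graphs with cycles

Lemma 2 splits a tree in a prescribed unequal ratio, which a single query cannot do even on a cycle. We do not know whether, for every schedule, all graphs with unique shortest paths and at most $N(T)$ vertices can be searched in $T$ rounds.

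### B. Sharper constants

Theorems 2 and 4 leave an additive constant open in the coefficient of $\log_kn$. This matters most when $\Delta$ is a fixed power of $k$. We also do not know the best constant in Theorem 6(a). For $\Delta=1$ it lies between $2$ and $3.42$.
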